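# Differential Equation-Constrained Regression without Uniqueness: The Minimax Risk for Every Equation and Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A known first-order differential equation reduces a regression problem to one unknown parameter, provided that one value determines a solution. This can fail when the equation is not Lipschitz, as in power-law growth. We determine how many parameters are then left. For every continuous scalar equation with at most linear growth, whether it holds exactly or within a tolerance, and for every design, the minimax mean squared error under Gaussian noise lies between $\sigma^2D/(7n)$ and $464\sigma^2D/n$. Here $D$ counts the intervals on which two solutions can be apart, with intervals below the noise level counted fractionally. A local fit with one parameter per window is optimal, up to a universal constant, over all equations with a given modulus of continuity. The parametric rate holds throughout such a class exactly under Osgood's condition, and the rate for Hölder exponent $\gamma$ is $n^{-2/(3-\gamma)}$. Nonlinear least squares can lose a factor of order $\sqrt{n/D}$, and never loses more.

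## 1 Introduction

Differential equation (DE)-constrained local regression was introduced by Ding and Wu (2014) and developed for sparse designs by Ge and Braun (2025). If the mean function satisfies $g'=F(x,g)$, its Taylor coefficients at $x_0$ are functions of $g(x_0)$, so a local fit of any degree needs a single parameter. Ge and Braun take $F$ to be Lipschitz. The solutions then form a one-parameter family, and nonlinear least squares (NLS) over this family is their benchmark.

Without the Lipschitz condition, solutions can separate and meet again, and the solution set can be infinite-dimensional even though $F$ is known. We ask how many parameters such an equation leaves to be estimated on a given design, and whether NLS is still the right benchmark.

The closest earlier work assumes more regularity. Ge and Braun (2026) give bias and variance expansions for nonlinear Lipschitz equations, and Braun and Ge (2025) give them for smooth solutions of $g'=\lambda g^\gamma$. Zhu and Mirzaei (2020) bound covering numbers and regression risks for solutions of Lipschitz and smooth equations. Doumèche (2026) finds minimax rates under approximate linear partial differential equations with constant coefficients, and a lower bound for some nonlinear ones. Pan and Bölcskei (2026) allow Hölder right-hand sides, but study identification of the equation.

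There are also general descriptions of minimax risk through local metric entropy (Le Cam, 1973; Birgé, 1983). They are sharp for convex and star-shaped classes (Neykov, 2022; Prasadan and Neykov, 2024), but leave the entropy to be computed. Solution sets need not be convex or star-shaped. Our main result shows that their minimax risk can be read off from pairs of solutions, with no logarithmic loss. It is similar in spirit to the hardest-rectangle theorem of Donoho, Liu and MacGibbon (1990) for orthosymmetric, quadratically convex sets. We know of no earlier characterization of the mean squared error for equations without uniqueness.

### 1.1 The Constrained Regression Model

We observe

$$y_i=g(x_i)+\varepsilon_i,\qquad x_i\in[a,b],\quad i=1,\dots,n,$$

where $g$ belongs to the set $\mathcal S$ of absolutely continuous functions satisfying

$$|g'(x)-F(x,g(x))|\le\rho\quad\text{for almost every }x\in[a,b].\tag{1}$$

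We call the members of $\mathcal S$ solutions. The tolerance $\rho\ge0$ allows the equation to be approximate, and $\rho=0$ gives the exact equation.

Write $\|u\|_I^2=\sum_{i:\,x_i\in I}u(x_i)^2$ and $\|u\|=\|u\|_{[a,b]}$. The worst-case mean squared error of an estimator, and the minimax risk, are

$$\mathrm{MSE}(\hat g)=\sup_{g\in\mathcal S}\frac1n\,\mathrm E\|\hat g-g\|^2,\qquad R=\inf_{\hat g}\mathrm{MSE}(\hat g).$$

Only values at the design points enter these quantities. We write $\Theta\subset\mathbb R^n$ for the set of vectors $(g(x_i))_{i\le n}$ with $g\in\mathcal S$.

### 1.2 Two Growth Models

Consider the equations

$$g'=|g|^{1/2}\qquad\text{and}\qquad g'=\mathrm{dist}(g,P)^{1/2},$$

where $P\subset\mathbb R$ is closed. They share a modulus of continuity, and neither has unique solutions. In the first, growth can pause at level zero. In the second, it can pause at every level in $P$. With equally spaced design points, we will find that $R$ has order $n^{-1}$ for the first equation, and order $n^{-4/5}$ for the second with a suitable fixed $P$. Hence neither the smoothness of $F$ nor the failure of uniqueness determines the risk.

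### 1.3 Outline of the Paper

Section 2 defines the effective number of parameters, and Section 3 describes three estimators. Section 4 states the risk bounds, derives the optimal bandwidth and compares the estimators. Section 5 gives examples, and Section 6 discusses limitations. The proofs are in Appendix A.

## 2 The Effective Number of Parameters

An *excursion* of two solutions $f$ and $g$ is a connected component of $\{x\in[a,b]:f(x)\ne g(x)\}$. Components containing $a$ or $b$ are included. Define

$$\Delta(f,g)=\sum_{\text{excursions }I}\min\left\{\frac{\|f-g\|_I^2}{\sigma^2},\,1\right\},\qquad D=\sup_{f,g\in\mathcal S}\Delta(f,g),\tag{2}$$

where $\sigma^2$ is the error variance.

A solution may follow either $f$ or $g$ on each excursion, regardless of its choices on the others. Each excursion therefore contributes one unknown. An excursion lying inside a gap of the design contributes nothing to (2).

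## 3 DE-Constrained Estimators

The *NLS estimator* is a point of $\Theta$ nearest to $y=(y_1,\dots,y_n)$. Throughout, ties are broken by any measurable rule.

For the *net estimator*, fix a maximal subset $N\subset\Theta$ whose points are at mutual distance at least $\delta=8\sigma\sqrt D$. The estimator is a point of $N$ nearest to $y$.

The third estimator is local, and is defined for $\rho=0$. The DE1-$k$ estimator of Ge and Braun (2025) fits a Taylor polynomial through $(c,\alpha)$, and for $k\ge2$ this requires derivatives of $F$. We use instead the largest solution $\phi_{c,\alpha}$ through $(c,\alpha)$. Choose a finite set $C\subset[a,b]$ of centres, and partition $[a,b]$ into windows $I_c$ by assigning each point to a nearest centre. In each window, minimize

$$\sum_{i:\,x_i\in I_c}\{y_i-\phi_{c,\alpha}(x_i)\}^2\tag{3}$$

over the single parameter $\alpha$. Since $\phi_{c,\alpha}$ can jump as $\alpha$ varies, the minimum is taken over the closure of the set of fitted vectors. We call the result the *DE1-max estimator*. It is a form of local nonlinear least squares (Gozalo and Linton, 2000) with a uniform kernel.

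## 4 Finite-Sample and Asymptotic Properties

We use the following assumptions.

(I) $F$ is continuous on $[a,b]\times\mathbb R$, and $|F(x,y)|\le M(1+|y|)$ for some $M$.

(II) The design points are fixed and arbitrary, and may be repeated. For a random design, the results hold conditionally.

(III) The errors are independent $N(0,\sigma^2)$ variables with $\sigma>0$. The quantities $F$, $\rho$ and $\sigma$ are known.

### 4.1 Minimax Risk for a Given Equation

**Theorem 1 (Minimax Risk)** Under (I)–(III), $1\le D\le n$ and

$$\frac{\sigma^2D}{7n}\le R\le\frac{464\,\sigma^2D}{n}.$$

The net estimator satisfies the upper bound.

The constants do not involve $F$, $M$, $\rho$, the interval or the design.

**Corollary 1 (Parametric Rate)** Fix $F$, $\rho$ and $\sigma$. Suppose that the number of design points in each subinterval of positive length tends to infinity with $n$. Then $R=O(1/n)$ if and only if the number of excursions of two solutions is bounded over all pairs of solutions.

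The proofs are in Appendices A.2 and A.5.

### 4.2 Optimal Windows and Bandwidths

We next consider exact equations with a given modulus of continuity.

(IV) $\rho=0$, and $\omega:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, and vanishes exactly at zero.

Let $\mathcal F_\omega$ be the class of continuous $F$ with $|F(x,y)-F(x,z)|\le\omega(|y-z|)$. All such $F$ satisfy (I). The uniqueness condition of Osgood (1898) is

$$\int_0^1\frac{du}{\omega(u)}=\infty.\tag{4}$$

If (4) holds, put $\psi\equiv0$. Otherwise define $\psi$ on $[0,\infty)$ by $\int_0^{\psi(t)}du/\omega(u)=t$. In both cases $\psi(0)=0$ and $\psi'=\omega(\psi)$. Set

$$Q=\min_C\left\{|C|+\frac1{\sigma^2}\sum_{i=1}^n\psi\big(\mathrm{dist}(x_i,C)\big)^2\right\},\tag{5}$$

where $C$ ranges over nonempty finite subsets of $[a,b]$. The minimum exists by compactness, since only sets with $|C|\le n$ matter.

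**Theorem 2 (Optimal Windows)** Under (II)–(IV),

$$\frac{\sigma^2Q}{28n}\le\sup_{F\in\mathcal F_\omega}R\le\frac{24\,\sigma^2Q}{n}.$$

For every $F\in\mathcal F_\omega$, the DE1-max estimator with centres minimizing (5) satisfies the upper bound.

Formula (5) is a variable bandwidth rule that needs no design density, so it applies to designs with gaps. For equally spaced points it reduces to a single bandwidth.

**Corollary 2 (Asymptotically Optimal Bandwidth)** Assume (II)–(IV), with $[a,b]=[0,1]$, $x_i=i/n$ and $\sigma$ fixed.

(a) If (4) holds, then $\sigma^2/(7n)\le R\le24\sigma^2/n$ for every $F\in\mathcal F_\omega$.

(b) If (4) fails, let $h_n$ solve $nh\,\psi(h)^2=\sigma^2$. For all large $n$ and every $F\in\mathcal F_\omega$, the DE1-max estimator centred at the midpoints of $\lceil1/(2h_n)\rceil$ equal windows has $\mathrm{MSE}\le26\sigma^2/(nh_n)$. There is an autonomous $F\in\mathcal F_\omega$, not depending on $n$, with $R\ge\sigma^2/(56nh_n)$ for all large $n$.

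Since $h_n\to0$, the parametric rate holds for every equation in $\mathcal F_\omega$ exactly when Osgood's condition holds. The proofs are in Appendices A.3 and A.5.

### 4.3 Theoretical Comparison of Estimators

**Theorem 3 (Risk of Nonlinear Least Squares)** Under (I)–(III),

$$\mathrm{MSE}(\hat g_{\mathrm{NLS}})\le1120\,\sigma^2\sqrt{D/n}.$$

Conversely, for any $n$ distinct design points and any $\kappa\in[1,n]$, there is an exact equation satisfying (I) for which $\kappa\le D\le4\kappa$ and

$$\mathrm{MSE}(\hat g_{\mathrm{NLS}})\ge\frac{\sigma^2}{112}\sqrt{D/n}.$$

With $\kappa=1$, NLS has error of order $n^{-1/2}$ in a problem whose minimax risk has order $n^{-1}$. The equation in this statement depends on the design. The proof is in Appendix A.4, and Table 1 collects the three bounds.

| Method | Order of the MSE bound | Sense in which the order is sharp |
|---|---|---|
| Net | $\sigma^2D/n$ | Minimax for every equation and design |
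| DE1-max | $\sigma^2Q/n$ | Minimax over $\mathcal F_\omega$ for every design |
| NLS | $\sigma^2\sqrt{D/n}$ | Reached by some equation at every order of $D$ |

*Table 1: Risk bounds for the three estimators.*

## 5 Examples

All equations in this section are exact.

**Example 1. Unique solutions.** Suppose that two solutions which meet must agree thereafter, as in exponential growth. Any two solutions are then ordered and have at most one excursion, so $D=1$. By (6) and Lemma 4 below, NLS has $\mathrm{MSE}\le24\sigma^2/n$ on every design. This holds however sensitively the solution depends on its initial value.

**Example 2. Power-law growth.** Let $F(x,y)=\lambda|y|^\gamma$ with $\lambda>0$ and $0<\gamma<1$. Solutions are nondecreasing, and are locally unique away from zero. Suppose that two of them agree at $s<t$. If the common value is positive at $s$ or negative at $t$, they agree on $[s,t]$. Otherwise they agree forwards from $s$ until they reach zero, they agree backwards from $t$ until they reach zero, and both vanish in between. The set where they agree is therefore an interval. Hence $D\le2$ and $R\asymp\sigma^2/n$ on every design.

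**Example 3. Hölder and nearly Lipschitz equations.** For $\omega(u)=u^\gamma$ with $0<\gamma<1$, we have $\psi(t)=\{(1-\gamma)t\}^{1/(1-\gamma)}$. If $\omega(u)=u\{\log(1/u)\}^p$ near zero with $p>1$, then $\psi(t)=\exp[-\{(p-1)t\}^{-1/(p-1)}]$ for small $t$. Corollary 2 gives Table 2. The case $\gamma=1/2$ gives the second rate in Section 1.2.

| $\omega(u)$ near zero | Bandwidth | $\sup_{F\in\mathcal F_\omega}R$ |
|---|---|---|
| $u\{\log(1/u)\}^p$, $0\le p\le1$ | One window | $n^{-1}$ |
| $u\{\log(1/u)\}^p$, $p>1$ | $(\log n)^{1-p}$ | $(\log n)^{p-1}/n$ |
| $u^\gamma$, $0<\gamma<1$ | $n^{-(1-\gamma)/(3-\gamma)}$ | $n^{-2/(3-\gamma)}$ |

*Table 2: Orders of the bandwidth and the risk for equally spaced designs.*

## 6 Discussion

Up to a universal constant, a scalar first-order equation leaves $D$ parameters to be estimated. When solutions are unique, NLS is a valid benchmark. When they are not, the problem can be nonparametric even though the equation is exactly right, and NLS can be far from optimal.

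The restriction to a known scalar equation is essential. Consider $g'=\lambda\cos(\lambda x)$ with $\lambda\in\mathbb R$ unknown. Adding the equation $\lambda'=0$ gives a smooth planar system whose distinct solutions never meet. If the $x_i$ are linearly independent over the rationals, Kronecker's theorem makes the vectors $(\sin\lambda x_i)_{i\le n}$ dense in $[-1,1]^n$. The risk of any estimator is lower semicontinuous in the mean, by Fatou's lemma. The minimax risk is therefore at least that of the cube, which does not tend to zero.

Our loss is measured at the design points, and the constants have not been optimized. We give no efficient algorithm for the net estimator. It remains open whether a local method can attain the order $\sigma^2D/n$ for each individual equation.

## Appendix A: Proofs of the Theorems

### A.1 Preliminary Facts

Functions and vectors are ordered pointwise, and $\vee$ and $\wedge$ denote maximum and minimum. A *chain* is a totally ordered set. We use four standard properties of $\mathcal S$; see Hartman (1964, Chapters II–III) for background.

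- **Existence.** By Peano's theorem and (I), an exact solution defined on all of $[a,b]$ passes through each point of $[a,b]\times\mathbb R$.
- **Compactness.** For any $x_0$ and $r$, the solutions with $|g(x_0)|\le r$ form a compact set in the uniform norm. Gronwall's inequality makes them bounded and equicontinuous. Moreover, (1) is equivalent to the closed condition $|g(t)-g(s)-\int_s^tF(x,g(x))\,dx|\le\rho(t-s)$ for all $s<t$. In particular, $\Theta$ is closed.
- **Splicing.** If two solutions agree at $t$, following one up to $t$ and the other afterwards gives a solution.
- **Maxima and minima.** If $f,g\in\mathcal S$, then $f\vee g$ and $f\wedge g$ belong to $\mathcal S$. At almost every point, each shares its value and derivative with $f$ or with $g$.

Let $\theta^*$ be the true mean vector. For a nonempty closed set $G\subset\mathbb R^n$, put

$$Z(G)=\sup_{\theta\in G}\left\{2\langle\varepsilon,\theta-\theta^*\rangle-\tfrac12\|\theta-\theta^*\|^2\right\}.$$

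Let $\hat\theta$ be a point of $G$ nearest to $y$, and fix $\theta^0\in G$. Expanding $\|y-\hat\theta\|^2\le\|y-\theta^0\|^2$ gives

$$\tfrac12\|\hat\theta-\theta^*\|^2\le\|\theta^0-\theta^*\|^2-2\langle\varepsilon,\theta^0-\theta^*\rangle+Z(G).$$

Therefore

$$\mathrm E\|\hat\theta-\theta^*\|^2\le2\,\mathrm{dist}(\theta^*,G)^2+2\,\mathrm EZ(G).\tag{6}$$

### A.2 Proof of Theorem 1

Solutions through $(x_1,0)$ and $(x_1,\sigma)$ show that $D\ge1$. At most $n$ excursions contain design points, so $D\le n$.

**The lower bound.** We use the hypercube method of Assouad (1983). The first lemma, a variant of Kneser's connectedness theorem, allows us to shrink an excursion to the noise level.

**Lemma 1** Let $f\le g$ be solutions, and let $0\le r\le\|g-f\|$. There is a solution $u$ with $f\le u\le g$ and $\|u-f\|=r$.

*Proof.* Suppose not. The solutions between $f$ and $g$ then split into two disjoint compact sets $\mathcal S_-\ni f$ and $\mathcal S_+\ni g$, defined by $\|u-f\|\le r$ and $\|u-f\|\ge r$. Among pairs $u_-\le u_+$ with $u_\pm\in\mathcal S_\pm$, choose one minimizing $\int(u_+-u_-)$.

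Take $x$ with $u_-(x)<u_+(x)$, and a solution $\phi$ whose value at $x$ lies strictly between these two values. The solution $(\phi\vee u_-)\wedge u_+$ lies between $u_-$ and $u_+$ and differs from both. Whichever of the two sets contains it, minimality is contradicted. $\square$

Fix $f,g\in\mathcal S$. Replacing them by $f\wedge g$ and $f\vee g$ preserves $\Delta(f,g)$, so assume that $f\le g$. Let $I_1,\dots,I_m$ be the excursions containing design points. Apply Lemma 1 to $f$ and the solution that equals $g$ on $I_j$ and $f$ elsewhere. This gives $u_j\in\mathcal S$, equal to $f$ outside $I_j$, with

$$\|u_j-f\|^2=r_j^2:=\min\{\|g-f\|_{I_j}^2,\sigma^2\}.$$

By splicing, $f+\sum_j\xi_j(u_j-f)$ is a solution for every $\xi\in\{0,1\}^m$.

Give $\xi$ the uniform prior. The problems on different $I_j$ are independent, so the Bayes risk for the loss $\|\cdot\|^2$ is a sum of two-point Bayes risks. Let $p_0,p_1$ be the two densities of the data on $I_j$, and let $\Phi$ be the standard normal distribution function. The $j$th term equals

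$$\frac{r_j^2}2\int\frac{p_0p_1}{p_0+p_1}\ \ge\ \frac{r_j^2}4\int p_0\wedge p_1=\frac{r_j^2}2\,\Phi\!\left(-\frac{r_j}{2\sigma}\right)\ge\frac{r_j^2}7,$$

since $\Phi(-1/2)>0.3$. Thus $nR\ge\sigma^2\Delta(f,g)/7$. Taking the supremum over $f$ and $g$ proves the lower bound.

**The upper bound.** Put $J=\lfloor D\rfloor+1\le2D$ and $k=J+1\le3D$. The next lemma is the main step. It shows that each solution is close to a maximum of members of $k$ chains, and also to a minimum of members of $k$ chains. Its ingredients have classical counterparts in the height function of Mirsky (1971), the extreme paths of planar networks (Ford and Fulkerson, 1956), and the representation of distributive lattices by chains (Dilworth, 1950).

**Lemma 2** For every finite $A\subset\Theta$, there are finite chains $\Gamma_0,\dots,\Gamma_J$ and $\Gamma'_0,\dots,\Gamma'_J$ in $\mathbb R^n$ with the following property. For each $\theta\in A$ there are $c_j\in\Gamma_j$ and $c'_j\in\Gamma'_j$ such that

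$$\underline\theta:=\max_jc_j\ \le\ \theta\ \le\ \min_jc'_j=:\overline\theta,\qquad\|\overline\theta-\underline\theta\|^2\le J\sigma^2.$$

*Proof.* **Step 1: a finite network.** Represent the points of $A$ by solutions $g_1,\dots,g_m$. Call two functions *compatible* if the set on which they agree is a finite union of points and closed intervals. We first make the $g_r$ pairwise compatible without changing their values at design points.

The design points cut $[a,b]$ into finitely many closed cells. Suppose that $g_1,\dots,g_{r-1}$ are pairwise compatible. For $l=1,\dots,r-1$ in turn, and in each cell where $g_r$ meets $g_l$, replace $g_r$ by $g_l$ between their first and last meeting in that cell.

The new $g_r$ is a solution, has the same design values, and is compatible with $g_l$. It remains compatible with each $g_{l'}$, $l'<l$, because it consists of finitely many pieces of two functions compatible with $g_{l'}$. Induction on $r$ gives pairwise compatibility.

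Choose $a=t_0<\dots<t_K=b$, with $K\ge2$, so that on each $(t_{s-1},t_s)$ any two of the $g_r$ either coincide or never meet. An *edge* is the restriction of some $g_r$ to some $[t_{s-1},t_s]$. The endpoints of its graph are *vertices*. A *path* is a continuous function on $[a,b]$ whose restriction to every $[t_{s-1},t_s]$ is an edge.

There are finitely many paths. All are solutions, and they include the $g_r$. Paths can be spliced at common vertices. Two edges over the same interval are ordered, so maxima and minima of paths are paths.

**Step 2: a height function.** Let $\Delta_{[s,t]}(f,g)$ be the part of the sum (2) coming from excursions contained in $[s,t]$. Call a vertex $v=(s,z)$ interior if $a<s<b$, and for such a vertex define

$$H(v)=\max\{\Delta_{[a,s]}(f,g):f,g\text{ are paths through }v\}.$$

Then $0\le H(v)\le D<J$. Set $H=-1$ at vertices over $a$, and $H=J$ at vertices over $b$.

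Suppose that paths $f$ and $g$ both pass through interior vertices $v$ and $w$, at positions $s\le t$. Take a pair of paths attaining $H(v)$, and continue them after $s$ by $f$ and $g$. This shows that

$$H(w)\ge H(v)+\Delta_{[s,t]}(f,g).\tag{7}$$

In particular, $H$ is nondecreasing along every path.

For $j=0,\dots,J$, let $E_j$ be the set of edges satisfying

$$H(\text{left vertex})<j\le H(\text{right vertex}).$$

Each path $g$ uses exactly one edge $e_j(g)$ of $E_j$. These edges occur in the order of $j$, possibly with repetitions. The first edge of $g$ is $e_0(g)$, and the last is $e_J(g)$.

**Step 3: these edges nearly determine the path.** Suppose that $e_j(f)=e_j(g)=e_j$ for all $j$. Then $f$ and $g$ can differ only between consecutive distinct edges $e_j$ and $e_{j+1}$. There are at most $J$ such gaps.

Let $[s,t]$ be one of them, running from the right vertex $v$ of $e_j$ to the left vertex $w$ of $e_{j+1}$. Both vertices are interior, $H(v)\ge j$, and $H(w)<j+1$. By (7), $\Delta_{[s,t]}(f,g)<1$. No term of this sum can then be truncated at 1, so $\|f-g\|_{[s,t]}^2<\sigma^2$. Summing over the gaps gives

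$$\|f-g\|^2\le J\sigma^2.\tag{8}$$

**Step 4: the chains.** For an edge $e$, let $L(e)$ and $U(e)$ be the minimum and maximum of all paths using $e$. Both are paths using $e$. We claim that $\{L(e):e\in E_j\}$ is a chain.

Take distinct $e,e'\in E_j$. If $L(e')\ge e$ on the interval of $e$, then $L(e)\wedge L(e')$ uses $e$, and so $L(e)\le L(e')$. Symmetrically, if $L(e)\ge e'$ on the interval of $e'$, then $L(e')\le L(e)$. If neither holds, the path $L(e)\vee L(e')$ uses both $e$ and $e'$. This is impossible, because a path uses only one edge of $E_j$. The claim follows, and reversing the order shows that $\{U(e):e\in E_j\}$ is also a chain.

Let $\Gamma_j$ and $\Gamma'_j$ consist of the design values of these two chains. For a path $g$, set

$$\underline g=\max_jL(e_j(g)),\qquad\overline g=\min_jU(e_j(g)).$$

For each $j$ we have $L(e_j(g))\le\underline g\le g\le\overline g\le U(e_j(g))$. Hence the paths $\underline g$ and $\overline g$ both use every $e_j(g)$. Applying (8) to them completes the proof. $\square$

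We now use the chains to encode the points of the net $N$.

**Lemma 3** For every $z\in\mathbb R^n$ and $t>0$,

$$\sum_{\theta\in N}\exp\{-t\|\theta-z\|^2/\sigma^2\}\le(1-e^{-t})^{-6D}.$$

*Proof.* It suffices to bound the sum over a finite $A\subset N$. Apply Lemma 2, and translate $A$ and the chains so that $z=0$. For $\theta\in A$, put $p=\underline\theta\vee0$ and $q=(-\overline\theta)\vee0$.

We have $0\le p\le\theta\vee0$ and $0\le q\le(-\theta)\vee0$, so $p$ and $q$ have disjoint supports. Also, $p-q$ lies between $\underline\theta$ and $\overline\theta$. Therefore

$$\|p\|^2+\|q\|^2\le\|\theta\|^2,\qquad\|\theta-(p-q)\|^2\le J\sigma^2.\tag{9}$$

We encode $p$ by $k$ nonnegative integers. Start with $v_{-1}=0$. For $j=0,\dots,J$, set

$$w_j=v_{j-1}\vee c_j,\qquad m_j=\left\lfloor\frac{\|w_j\|^2-\|v_{j-1}\|^2}{\sigma^2}\right\rfloor.$$

Let $v_j$ be the smallest member $v$ of the finite chain $\{v_{j-1}\vee c:c\in\Gamma_j\}$ for which $\|v\|^2\ge\|v_{j-1}\|^2+m_j\sigma^2$. Such a member exists because $w_j$ qualifies.

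By induction, $v_j$ depends on $\theta$ only through $m_0,\dots,m_j$, and

$$0\le v_{j-1}\le v_j\le w_j\le p.$$

It follows that $\|w_j-v_j\|^2\le\|w_j\|^2-\|v_j\|^2<\sigma^2$. Since $p=\max_jw_j$ and $v_J=\max_jv_j$, we obtain

$$\|p-v_J\|^2\le\sum_j\|w_j-v_j\|^2\le k\sigma^2,\qquad\sigma^2\sum_jm_j\le\|v_J\|^2\le\|p\|^2.$$

Encode $q$ in the same way using the chains $-\Gamma'_j$, obtaining integers $m'_j$ and a vector $v'_J$. By (9) and the disjoint supports,

$$\|\theta-(v_J-v'_J)\|\le\sigma(\sqrt J+\sqrt{2k})\le\sigma(\sqrt2+\sqrt6)\sqrt D<\delta/2.$$

Distinct points of $A$ are at least $\delta$ apart, so they have distinct codes $(m,m')$. By (9), the $2k$ entries of the code of $\theta$ sum to at most $\|\theta\|^2/\sigma^2$. Hence

$$\sum_{\theta\in A}e^{-t\|\theta\|^2/\sigma^2}\le\Big(\sum_{l\ge0}e^{-tl}\Big)^{2k}\le(1-e^{-t})^{-6D}.\qquad\square$$

The passage from a code to a risk bound is standard; compare Barron and Cover (1991). For each fixed vector $u$,

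$$\mathrm E\exp\left\{\frac{2\langle\varepsilon,u\rangle-\|u\|^2/2}{8\sigma^2}\right\}=\exp\left\{-\frac{\|u\|^2}{32\sigma^2}\right\}.$$

Apply Jensen's inequality, bound the supremum of the exponentials by their sum, and use Lemma 3 with $z=\theta^*$ and $t=1/32$. Since $(1-e^{-1/32})^{-1}\le33$, this gives

$$\mathrm EZ(N)\le48\,\sigma^2D\log33\le168\,\sigma^2D.\tag{10}$$

Maximality of $N$ gives $\mathrm{dist}(\theta^*,N)^2\le64\sigma^2D$. By (6), the net estimator satisfies

$$\mathrm E\|\hat\theta-\theta^*\|^2\le(128+336)\,\sigma^2D=464\,\sigma^2D.\qquad\square$$

### A.3 Proof of Theorem 2

**Lemma 4** If $G\subset\mathbb R^n$ is a nonempty closed chain, then $\mathrm EZ(G)\le12\sigma^2$ for every $\theta^*\in\mathbb R^n$.

*Proof.* For $u\in G-\theta^*$, put $s(u)=\sum_iu_i|u_i|$. Then $|s(u)|\le\|u\|^2$. For real $\alpha\le\beta$ we have $(\beta-\alpha)^2\le2(\beta|\beta|-\alpha|\alpha|)$. Since $G-\theta^*$ is a chain, any two of its members satisfy $\|u-v\|^2\le2|s(u)-s(v)|$.

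We use the Sudakov–Fernique inequality (Adler and Taylor, 2007, Theorem 2.2.3). It states that if Gaussian vectors $X,Y$ have equal means and $\mathrm E(X_u-X_v)^2\le\mathrm E(Y_u-Y_v)^2$ for all $u,v$, then $\mathrm E\max_uX_u\le\mathrm E\max_uY_u$. With $B$ a two-sided standard Brownian motion, take

$$X_u=2\langle\varepsilon,u\rangle-|s(u)|/2,\qquad Y_u=\sqrt8\,\sigma B(s(u))-|s(u)|/2.$$

Applying the inequality on finite sets increasing to a dense subset gives

$$\mathrm EZ(G)\le\mathrm E\sup_{s\in\mathbb R}\{\sqrt8\,\sigma B(s)-|s|/2\}.$$

The suprema over the two half-lines are independent exponential variables with mean $8\sigma^2$. Their maximum has mean $12\sigma^2$. $\square$

**The upper bound.** The solutions through $(c,\alpha)$ form a compact set closed under maxima. The member with the largest integral is therefore the largest solution $\phi_{c,\alpha}$. If $\alpha<\alpha'$, then $\phi_{c,\alpha}\vee\phi_{c,\alpha'}$ passes through $(c,\alpha')$, so $\phi_{c,\alpha}\le\phi_{c,\alpha'}$. Thus the fitted vectors in (3) form a chain, and so does their closure.

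Let $g$ be the true solution, and put $u=|g-\phi_{c,g(c)}|$. Then $u(c)=0$ and $|u'|\le\omega(u)$ almost everywhere. If $u(x)>0$, integrate $u'/\omega(u)$ from the zero of $u$ nearest to $x$ on the side of $c$. This gives $\int_0^{u(x)}dv/\omega(v)\le|x-c|$, which is impossible under (4). In all cases we obtain the inequality of Bihari (1956),

$$u(x)\le\psi(|x-c|).$$

Apply (6) and Lemma 4 in each window, and sum. For any set of centres,

$$\mathrm E\|\hat g-g\|^2\le2\sum_i\psi\big(\mathrm{dist}(x_i,C)\big)^2+24\sigma^2|C|.\tag{11}$$

This is at most $24\sigma^2Q$ when $C$ minimizes (5).

**The lower bound.** For $s\le t$, define

$$V(s,t)=\sum_{i:\,s<x_i<t}\psi\big(\min\{x_i-s,\,t-x_i\}\big)^2.$$

This is continuous in $t$ and vanishes at $t=s$. Start with $t_0=a$. If $V(t_{j-1},b)\le\sigma^2$, put $t_j=b$ and stop. Otherwise choose $t_j<b$ with $V(t_{j-1},t_j)=\sigma^2$. Every interval before the last has a design point in its interior, so the procedure stops after some number $m$ of steps.

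Let $C=\{t_0,\dots,t_m\}$ and $W=\sigma^{-2}\sum_i\psi(\mathrm{dist}(x_i,C))^2$. Then $W\ge m-1$, so

$$Q\le m+1+W\le4\max\{W,1\}.$$

For $\eta>0$, convolve $(\mathrm{dist}(\cdot,C)-\eta)\vee0$ with a smooth probability density supported on $[-\eta,\eta]$. The result $r$ is smooth and nonnegative, and it satisfies

$$|r'|\le1,\qquad\mathrm{dist}(\cdot,C)-2\eta\le r\le\mathrm{dist}(\cdot,C).$$

Since $\omega$ is nondecreasing and subadditive, $F(x,y)=r'(x)\,\omega(|y|)$ belongs to $\mathcal F_\omega$.

Both $0$ and $\psi\circ r$ solve this equation. Each of their excursions lies in some $(t_{j-1},t_j)$, and so has squared norm at most $\sigma^2$. Thus $D\ge\|\psi\circ r\|^2/\sigma^2$, and this quantity tends to $W$ as $\eta\to0$. Since also $D\ge1$, we get $\sup_{F\in\mathcal F_\omega}D\ge Q/4$. Theorem 1 completes the proof. $\square$

### A.4 Proof of Theorem 3

**The upper bound.** Let $u=\hat\theta_{\mathrm{NLS}}-\theta^*$. Choose $\theta'\in N$ within distance $\delta$ of $\hat\theta_{\mathrm{NLS}}$, and put $u'=\theta'-\theta^*$. Then $\|u'\|^2\le\frac32\|u\|^2+3\delta^2$, and

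$$\|u\|^2\le2\langle\varepsilon,u\rangle\le2\delta\|\varepsilon\|+Z(N)+\tfrac12\|u'\|^2.$$

Hence $\|u\|^2\le8\delta\|\varepsilon\|+4Z(N)+6\delta^2$. By (10) and $D\le n$,

$$\mathrm E\|u\|^2\le64\sigma^2\sqrt{nD}+1056\sigma^2D\le1120\,\sigma^2\sqrt{nD}.$$

**The lower bound.** We place a small high-dimensional set away from the truth, where it attracts the least-squares fit. This is the mechanism of Chatterjee (2014, Proposition 1.5). By rescaling, assume that $\sigma=1$, and put $\eta=\sqrt{\kappa/n}\le1$.

Choose a smooth function $\beta:\mathbb R\to[0,\eta]$ that equals $\eta$ at every design point and has a zero between any two consecutive design points. Where $\beta(x)>0$, let $F(x,\cdot)$ vanish outside $(0,2\eta)$, take the value $\beta'(x)$ at $\beta(x)$, and be linear on $[0,\beta(x)]$ and on $[\beta(x),2\eta]$. Where $\beta(x)=0$, put $F(x,\cdot)=0$. The function $F$ satisfies (I), because $|F(x,y)|\le|\beta'(x)|$ and $\beta'$ vanishes at the zeros of $\beta$.

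Both $0$ and $\beta$ are solutions. Hence $D\ge n\eta^2=\kappa$, and splicing gives $\{0,\eta\}^n\subset\Theta$. A solution taking any value outside $[0,2\eta]$ is constant and meets no other solution. Therefore $D\le\max\{1,4n\eta^2\}=4\kappa$.

If $\eta>1/16$, then $D>n/256$, and Theorem 1 already gives $nR\ge\sqrt{nD}/112$.

Now suppose that $\eta\le1/16$. Then $n\ge256$ and $s:=n\eta=\sqrt{n\kappa}\ge16$. Take the true solution to be the constant $-\tau$, where $\tau=\sqrt\eta/4\ge\eta$. Writing $\bar\varepsilon$ for the mean of the errors, consider the event

$$\sqrt n\,|\bar\varepsilon|\le1,\qquad\sum_i(\varepsilon_i\vee0)\ge n/4.$$

The first condition has probability above $0.68$. The variable $\varepsilon_i\vee0$ has mean $(2\pi)^{-1/2}$ and variance at most $1/2$, so by Chebyshev's inequality the second condition fails with probability below $0.09$. The event therefore has probability above $1/2$.

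NLS maximizes $2\langle\varepsilon,\theta-\theta^*\rangle-\|\theta-\theta^*\|^2$ over $\Theta$. On the event, this criterion is at most $n\bar\varepsilon^2\le1$ at every constant vector. At the vector with coordinates $\eta\mathbf 1\{\varepsilon_i>0\}$, it is at least

$$-2\tau\sqrt n+\frac{n\eta}2-4n\tau^2=\frac s4-\frac{\sqrt s}2\ge2.$$

So on this event the NLS fit is not constant. It therefore lies in $[0,2\eta]^n$ and has loss at least $n\tau^2=s/16$. Its expected loss is at least $s/32\ge\sqrt{nD}/64$. $\square$

### A.5 Proofs of the Corollaries

**Corollary 1.** Let $\nu\le\infty$ be the supremum of the number of excursions over all pairs of solutions. Clearly $D\le\nu$. Each excursion of a fixed pair contains a subinterval of positive length on which the difference is bounded away from zero. Its term in (2) therefore equals 1 for all large $n$. Hence $D\to\nu$, and Theorem 1 applies. $\square$

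**Corollary 2.** In part (a), $Q=1$, so Theorems 1 and 2 give the claim.

In part (b), $h_n\to0$ and $nh_n=\sigma^2/\psi(h_n)^2\to\infty$. For large $n$, the stated centres satisfy $|C|\le1/h_n$ and $\mathrm{dist}(x_i,C)\le h_n$. The upper bound follows from (11).

For the lower bound, let $\ell_m=1/(4m)$. Let $P_m$ be an arithmetic progression of $m+1$ points with step $2\psi(\ell_m)$, placed so that $\min P_{m+1}\ge\max P_m+1$. Put

$$P=\bigcup_{m\ge1}P_m,\qquad F(x,y)=\omega\big(\mathrm{dist}(y,P)\big).$$

Then $F\in\mathcal F_\omega$, and a solution may rest at any point of $P$. Fix $m$ and write $\ell=\ell_m$. A solution can climb from a point $z\in P_m$ to the next point of $P_m$ in time $2\ell$, along the curve

$$z+\psi(t)\quad(0\le t\le\ell),\qquad z+2\psi(\ell)-\psi(2\ell-t)\quad(\ell\le t\le2\ell).$$

Divide $[0,1]$ into $m$ blocks of length $4\ell$, and start two solutions at $\min P_m$. In each block, let one solution climb a step and then rest, while the other rests and then climbs. They meet at the ends of every block, and they differ by at least $\psi(\ell)$ on its middle half.

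Take $m=\lfloor1/(4h_n)\rfloor$, so that $\ell\ge h_n$. For large $n$, each middle half contains at least $\lfloor2n\ell\rfloor\ge n\ell$ design points. Each of the $m$ excursions then has squared norm at least $n\ell\,\psi(\ell)^2\ge\sigma^2$. Hence $D\ge m\ge1/(8h_n)$, and Theorem 1 gives $R\ge\sigma^2/(56nh_n)$. $\square$
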